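\documentclass[10pt, conference, letterpaper]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newtheorem{corollary}{{\bf Corollary}}
\newtheorem{defn}{{\bf Definition}}
\newtheorem{fact}{{\bf Fact}}

\begin{document}

\title{A Sharp Approximation Threshold for Delay on Fixed Routes in Multi-Hop Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well a polynomial-time algorithm can order link activations in a wireless network whose flows have fixed routes and hard deadlines. A well-ordered schedule moves a packet one hop per slot, while a round robin that ignores the routes averages about $\Delta/2$ slots per hop under primary interference, where $\Delta$ is the maximum degree. We show that these two extremes are NP-hard to tell apart. For every $\Delta\ge3$ and $\varepsilon>0$, and $\phi$-hop interference with any fixed $\phi\ge1$, it is NP-hard to distinguish networks in which all flows can be guaranteed $1+\varepsilon$ times their hop count from networks in which every policy delays all but an $\varepsilon$ fraction of the flows by $(1-\varepsilon)\Delta/2$ times their hop count, even with unlimited link capacity. The constant is exact for lightly loaded bipartite networks with primary interference and routes of at least two hops. There, the better of a round robin and its reverse minimizes the sum of worst-case delays within a factor of $\Delta/2$, and no smaller factor is possible unless $\mathrm P=\mathrm{NP}$. For meeting every deadline, the best factor lies between $\Delta/2$ and $\Delta$ in that setting. It is $\Theta(\Delta)$ for general topologies and loads under primary interference if a constant fraction of throughput may be given up. With unbounded degree, we rule out a factor of $2^{(\log n)^{1-\beta}}$ on instances of size $n$, for every $\beta>0$, unless NP has quasi-polynomial algorithms.
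\end{abstract}

\section{Introduction}

A wireless network that carries control or interactive traffic must promise each flow a throughput and an end-to-end deadline. Under primary interference the first promise is well understood, since the feasibility of a set of link rates can be decided in polynomial time~\cite{hajek}. The second is harder to make, because delay depends on the order in which links are activated and not only on how often.

To see what is at stake, color the links of a bipartite network of degree $\Delta$ with $\Delta$ colors, and activate the colors in rotation. If successive links of a route have successive colors, its packets advance in every slot. If the colors are unrelated to the route, a packet waits half a rotation at a typical hop. On a route of $D$ hops, this is the difference between a delay of about $D$ and one of about $\Delta D/2$. A solitary flow can always be given the first. We ask how much of this gain an efficient algorithm can secure when many flows share the network and some schedule serves all of them well.

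A long line of work has tried to secure it. Djukic and Valaee~\cite{djukic} express the choice of order as an integer program and solve it on trees, and Chilukuri and Sahoo~\cite{chilukuri} give a heuristic for general networks. Results for neighboring problems suggest that a constant-factor approximation might exist. When a link carries one packet per slot, packets on fixed paths can be scheduled within a constant factor of the optimal completion time~\cite{lmr}. When every route has one hop and capacity is ample, our problem is polyamorous scheduling~\cite{gsw}, which has a constant-factor approximation for all degrees~\cite{biktairov}. On a star it is pinwheel scheduling, which is PSPACE-complete to solve exactly~\cite{fotakis} but has an approximation scheme~\cite{kleinberg}.

Strong hardness results are known in other models. Shah, Tse and Tsitsiklis~\cite{shah} show that low delay is intractable under general independent set and SINR constraints. Under total interference, ordering links is a form of the shortest common supersequence problem, which Jiang and Li~\cite{jiang} show has no constant-factor approximation unless $\mathrm P=\mathrm{NP}$. Mertzios et al.~\cite{mertzios} prove that the stretch of a periodic temporal graph is hard to approximate. In their model there is no interference, and the gap arises because each edge may appear only once in a prescribed period.

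The closest work to ours is that of Jones and Modiano~\cite{jm24,jm26}, whose network slicing model we adopt. They find a deadline-optimal order for a solitary flow. For many flows, they reduce feasibility to a search over an exponentially large graph~\cite{jm24}, and then turn to regular schedules, bounding a flow's delay by the sum of the maximum inter-scheduling times on its route. This bound takes no credit for order. Their work leaves open how much is lost as a result, and whether another efficient method could lose less.

We show that a loss linear in $\Delta$ is unavoidable, and we identify the constant. To our knowledge, no hardness factor growing with $\Delta$ was previously known under primary interference. The paper is organized around the following results.
\begin{itemize}
\item In Section~\ref{sec:upper}, we record what elementary policies achieve under primary interference. On lightly loaded bipartite networks with multi-hop routes, a round robin or its reverse brings half of the flows within $\Delta/2$ times any supportable deadlines, and all flows within $\Delta$ times.
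\item In Section~\ref{sec:hard}, we state the main theorem. It implies that, unless $\mathrm P=\mathrm{NP}$, no efficient algorithm brings any fixed positive fraction of the flows within a factor below $\Delta/2$. This holds for every fixed $\phi\ge1$, however much throughput the algorithm gives up. We also treat random arrivals and unbounded degree.
\item In Section~\ref{sec:construction}, we prove these results. We build a small network, called a filter, in which any schedule can speed up only a few routes at a time, and we arrange copies of it in a long pipeline governed by a multi-prover game.
\end{itemize}

\section{Preliminaries}

\subsection{System Model}

The network is a directed graph $G=(V,E)$ with at most one link in each direction between two nodes. Link $e$ has capacity $c_e$. The degree of a node counts both its incoming and outgoing links, and is at most $\Delta$. Under $\phi$-hop interference, with $\phi\ge1$, two links conflict if an endpoint of one is at undirected distance less than $\phi$ from an endpoint of the other. An \textit{activation set} is a set of links with no conflicts. Every activation set is a matching, and under primary interference ($\phi=1$) every matching is an activation set.

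Each flow $f_i\in\mathcal F$ has a fixed simple path $T^{(i)}$ as its route, a deadline $\tau_i$, and $\lambda_i>0$ units of traffic arriving at the start of every slot $t\ge0$. As in~\cite{jm26}, the horizon is infinite and traffic is divisible, although we speak of packets. On each link of its route the flow has a first-come-first-served slice of width $w_{i,e}$, with $\sum_i w_{i,e}\le c_e$. An active link serves each slice up to its width, and the served traffic is available at the next link in the following slot. A packet that arrives in slot $t$ and crosses its last link in slot $t'$ has delay $t'-t+1$.

We call an instance \textit{lightly loaded} if
\[
(\Delta+2)\sum_{i:\,e\in T^{(i)}}\lambda_i\le c_e,\quad\forall\, e\in E.
\]

\subsection{Policy Structure}

A policy $\pi$ consists of slice widths and a schedule, which is a sequence of activation sets $\mu(0),\mu(1),\dots$. It is cyclic if the schedule is periodic. Let $\tau_i^*(\pi)$ be the supremum of the delays of $f_i$ under $\pi$. The policy \textit{supports} $\mathcal F$ if $\tau_i^*(\pi)\le\tau_i$ for all $i$.

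\begin{defn}
An $(\alpha,\eta)$-scheduler is a polynomial-time algorithm which, whenever some policy supports $\mathcal F$, returns a cyclic policy $\pi$ with $\tau_i^*(\pi)\le\alpha\tau_i$ for at least an $\eta$ fraction of the flows.
\end{defn}

The next notion separates scheduling order from queueing. Throughout, an interval of time means the set of integer slots it contains.

\begin{defn}
A path $(e_1,\dots,e_n)$ is open during an interval $I$ if there are slots $t_1<\dots<t_n$ in $I$ with $e_j\in\mu(t_j)$ for all $j$.
\end{defn}

\begin{lemma}\label{lem:open}
A packet arriving in slot $t$ can have delay at most $Z$ only if its route is open during $[t,t+Z)$. Conversely, let $Z$ be an integer, and suppose that $T^{(i)}$ is open during $[t,t+Z)$ for every $t$, that at most $\lambda_i$ units of $f_i$ arrive per slot, and that its slices have width at least $\lambda_iZ$. Then every packet of $f_i$ has delay at most $Z$.
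\end{lemma}

\begin{proof}
The first claim follows from the slots in which the packet is served. For the second, suppose first that slices are unlimited. A packet arriving at $t$ then crosses each $e_j$ no later than the slot $t_j$ in the definition, so its delay is at most $Z$. Hence no queue of $f_i$ ever exceeds $\lambda_iZ$, and the system with the given slices evolves identically.
\end{proof}

\section{Achievable Guarantees}\label{sec:upper}

We first establish the benchmarks that our lower bound will match. Both use standard ideas. We rely on three edge coloring theorems, each with a polynomial-time algorithm~\cite{schrijver}. A multigraph of maximum degree $\Delta$ can be edge colored with $\Delta$ colors if it is bipartite (K\H{o}nig), with $\Delta+2$ colors if its multiplicities are at most two (Vizing), and with $\lfloor3\Delta/2\rfloor$ colors in general (Shannon).

\subsection{Light Load}

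Let $\chi=\Delta$ if $G$ is bipartite and $\chi=\Delta+2$ otherwise, and fix an edge coloring with colors $0,\dots,\chi-1$. In slot $t$, policy $\pi^+$ activates color $t\bmod\chi$ and policy $\pi^-$ activates color $-t\bmod\chi$. Both use slices $w_{i,e}=\chi\lambda_i$. Comparing an order with its reverse is the familiar device from the maximum acyclic subgraph problem.

\begin{theorem}\label{th:rr}
Consider a lightly loaded instance under primary interference in which every route has at least two hops. For every flow $f_i$ and every policy $\pi$,
\begin{equation}\label{eq:rr}
\tau_i^*(\pi^+)+\tau_i^*(\pi^-)=\chi\big(|T^{(i)}|+1\big)\le\chi\,\tau_i^*(\pi).
\end{equation}
\end{theorem}

\begin{proof}
The slices fit because the load is light. By induction along the route, a slice receives at most $\chi\lambda_i$ units between activations, so each activation empties it. The worst-case delay is therefore $\chi$ at the first link, plus the gaps between the activations of successive links. Successive links have different colors, so a gap of $g$ under $\pi^+$ is a gap of $\chi-g$ under $\pi^-$. The two delays thus sum to $2\chi+\chi(|T^{(i)}|-1)$.

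If $\tau_i^*(\pi)\le|T^{(i)}|$, then no packet of $f_i$ ever waits, and the first two links of its route are both active in slot $1$. This is impossible, so $\tau_i^*(\pi)\ge|T^{(i)}|+1$.
\end{proof}

\subsection{General Load}

At higher loads, a factor of $O(\Delta)$ follows from multigraph coloring, as in~\cite{kodialam}, together with the frame argument of stop-and-go queueing~\cite{golestani}.

\begin{theorem}\label{th:frames}
Suppose that some policy supports $\mathcal F$ under primary interference, and fix an integer $\kappa\ge1$. In polynomial time one can find a cyclic policy that carries rates $\frac23\cdot\frac{\kappa}{\kappa+1}\lambda_i$ with delays at most $3(\kappa+1)\Delta\tau_i$. If $G$ is bipartite, the factor $\frac23$ can be omitted.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:frames}.
\end{proof}

\section{Hardness of Scheduling Order}\label{sec:hard}

The policies above make almost no use of the direction of the routes. Our main result shows that, in the worst case, no efficient algorithm can make much more use of it.

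\begin{theorem}\label{th:main}
Fix integers $\Delta\ge3$ and $\phi\ge1$, and let $0<\varepsilon<1$. There is a constant $D$ for which it is NP-hard to distinguish the following two cases. The input is a lightly loaded bipartite network of degree at most $\Delta$, in which every flow has rate $1$ and follows a shortest path of exactly $D$ hops.
\begin{enumerate}
\item[(a)] Some cyclic policy, valid under $\phi$-hop interference, delivers every packet within $(1+\varepsilon)D$ slots.
\item[(b)] For every sequence of matchings and every slot $t$, at most an $\varepsilon$ fraction of the flows have a route that is open during $[t,\,t+(1-\varepsilon)\Delta D/2)$.
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{sec:construction}. In case (a), the network performs almost as if there were no interference. Case (b) refers only to the schedule, so it applies with unlimited capacity, without slicing, and to policies that are adaptive or not cyclic. Combining it with Theorem~\ref{th:rr} locates the threshold.

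\begin{corollary}\label{cor:threshold}
Fix $\Delta\ge3$, and consider lightly loaded bipartite networks under primary interference, with routes of at least two hops.
\begin{enumerate}
\item There is a $(\Delta/2,1/2)$-scheduler and a $(\Delta,1)$-scheduler, and $\sum_i\tau_i^*(\pi)$ can be minimized within a factor of $\Delta/2$ in polynomial time.
\item Unless $\mathrm P=\mathrm{NP}$, for all constants $\alpha<\Delta/2$ and $\eta>0$ there is no $(\alpha,\eta)$-scheduler, and $\sum_i\tau_i^*(\pi)$ cannot be minimized within a factor of $\alpha$ in polynomial time.
\end{enumerate}
Part 2 also holds for every fixed $\phi\ge1$, and when the algorithm may increase capacities or reduce rates to any positive values.
\end{corollary}

\begin{proof}
By~\eqref{eq:rr}, both $\pi^+$ and $\pi^-$ are within a factor of $\Delta$ on every flow, and on each flow one of them is within $\Delta/2$. One of the two is therefore within $\Delta/2$ on half of the flows. Summing~\eqref{eq:rr} over flows gives the remaining claim. The delays of both policies are explicit, so the better one can be selected.

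For part 2, choose $\varepsilon<\eta$ with $\alpha(1+\varepsilon)\le(1-\varepsilon)\Delta/2$, and give every flow in Theorem~\ref{th:main} the deadline $\tau=\lfloor(1+\varepsilon)D\rfloor$. Run the scheduler, and count the flows whose routes are open during the first $\lfloor\alpha\tau\rfloor$ slots of its output. Count zero if it returns no valid schedule within its time bound. By Lemma~\ref{lem:open}, the count is at least $\eta|\mathcal F|$ in case (a), whatever positive rates and capacities were used. It is at most $\varepsilon|\mathcal F|$ in case (b).

Finally, suppose the sum can be minimized within $\alpha$, and take $\alpha<\alpha'<\Delta/2$. In case (a) the returned sum is at most $\alpha\tau|\mathcal F|$, so at least a $1-\alpha/\alpha'$ fraction of the flows have delay at most $\alpha'\tau$. The same test applies with $\alpha'$ and $\eta=1-\alpha/\alpha'$.
\end{proof}

With Theorem~\ref{th:frames} and $\kappa=1$, this also settles the order of growth for arbitrary topologies and loads under primary interference. Unless $\mathrm P=\mathrm{NP}$, the best deadline factor attainable at one third of the requested throughput lies between $\Delta/2$ and $6\Delta$.

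The difficulty is not a product of hard deadlines or of deterministic traffic. Suppose instead that each flow receives one packet per slot independently with probability $\rho$. Define the mean delay of a policy as the upper limit, as $t\to\infty$, of the expected total delay of packets arriving before slot $t$, divided by $\rho|\mathcal F|t$.

\begin{corollary}
Fix $\Delta\ge3$, $\phi\ge1$ and $0<\rho\le1$. On fixed routes, it is NP-hard to approximate the optimal mean delay within any constant factor below $\Delta/2$.
\end{corollary}

\begin{proof}
In case (a), removing arrivals cannot increase the delay of the remaining packets under the same policy, so the mean delay is at most $(1+\varepsilon)D$. In case (b), on every sample path, at most $\varepsilon|\mathcal F|$ of the packets arriving in any slot have delay at most $(1-\varepsilon)\Delta D/2$. The mean delay is then at least $(1-\varepsilon/\rho)(1-\varepsilon)\Delta D/2$. Now take $\varepsilon$ small.
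\end{proof}

When the degree may grow, the same construction gives a gap that is almost polynomial.

\begin{theorem}\label{th:large}
Fix $\phi\ge1$ and $0<\beta<1$. Unless every problem in NP can be solved in deterministic quasi-polynomial time, no polynomial-time algorithm approximates $\min_\pi\max_i\tau_i^*(\pi)$ within a factor of $2^{(\log n)^{1-\beta}}$ on instances of size $n$ with unrestricted degree.
\end{theorem}

\section{Network Construction}\label{sec:construction}

We reduce from graph $3$-coloring. A proper coloring will split the flows into $q$ classes, each of which can cross the network at nearly full speed as a single wave. The waves follow one another through a pipeline with many more than $q$ stages, so waiting for the right wave adds little to the delay.

If the graph is far from colorable, a short stretch of the pipeline can speed up only an $o(1/q)$ fraction of the flows during one time frame. At most $q$ frames elapse before the relaxed deadline. Almost every flow is therefore slow in almost every stretch.

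\subsection{Filters}

A network is \textit{layered} with depth $\ell$ if its nodes lie in levels $0,\dots,\ell$ and every link goes from one level to the next.

\begin{defn}
A $(q,\ell,W,B)$-filter is a layered network of depth $\ell$ together with paths $P_1,\dots,P_q$. It has a single entry node in level $0$ and a single exit node in level $\ell$, both of degree one, and each path runs from the entry to the exit. For every sequence of matchings and every interval of $W$ slots, at most $B$ indices $z$ have $P_z$ open during that interval.
\end{defn}

Any one path of a filter can be crossed in $\ell$ slots, but only $B$ paths can be crossed in the same $W$ slots. For a simple example, link the entry to a hub, join this hub to a second hub by $q$ disjoint two-hop paths, and link the second hub to the exit. The first hub transmits on at most one link per slot, so this \textit{star filter} is a $(q,4,W,W)$-filter for every $W$.

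For Theorem~\ref{th:main} we need degree $\Delta$, a ratio $W/\ell$ close to $\Delta/2$, and $B$ polylogarithmic in $q$.

\begin{lemma}\label{lem:filter}
Fix integers $\Delta\ge3$ and $r\ge8$. For every integer $u\ge1$ and every multiple $k$ of $r$ with $k\ge9ru$, there is a $(6^u,\ell,W,B)$-filter of degree at most $\Delta$ such that
\[
\ell\ge k,\qquad W\ge\Big(1-\frac4r\Big)\frac{\Delta\ell}2,\qquad WB=O(k^3).
\]
The implied constant depends only on $\Delta$ and $r$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:filter}.
\end{proof}

The constant $\Delta/2$ arises because a node must serve its $\Delta-1$ children one at a time, so a random child waits at least $\Delta/2$ slots on average.

\subsection{A Multi-Prover Game}

Let $H$ be a $5$-regular graph on $N$ vertices. A \textit{flag} is an edge of $H$ together with one of its endpoints. In the edge--vertex game, a uniformly random flag is drawn. One prover sees only the edge and assigns two distinct colors from $\{1,2,3\}$ to its endpoints. The other sees only the endpoint and assigns it a color. They win if they agree on that endpoint. In the $s$-fold game they receive $s$ independent instances at once and must win all of them.

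We use the following consequence of the gap theorem of Feige et al.~\cite[Prop.~15]{fhks} and Raz's parallel repetition theorem~\cite{raz}. It appears in this form in~\cite[Thm.~2.1 and Cor.~2.3]{ckn}.

\begin{fact}\label{fact:pcp}
There is a constant $\gamma>0$ for which it is NP-hard to distinguish $5$-regular graphs that are $3$-colorable from those that are \emph{far}. Here far means that, for every $s\ge1$, no strategy wins the $s$-fold game with probability above $2^{-\gamma s}$.
\end{fact}

Fix an integer $m\ge2$ with $2^{-m}\le\gamma/8$. We extend the game to $d\ge m$ provers, numbered $0,\dots,d-1$, following Feige~\cite{feige}. Let $u$ be a multiple of $2^d$, and set $q=6^u$. Assign to each coordinate $s\in\{1,\dots,u\}$ a pattern $\xi(s)\in\{0,1\}^d$, using every pattern equally often.

A \textit{challenge} $\omega$ is a $u$-tuple of flags. A \textit{response} $a$ to $\omega$ assigns, in each coordinate, distinct colors to the two endpoints of that coordinate's edge. Every challenge has exactly $q$ responses.

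The \textit{question} $y_p(\omega)$ of prover $p$ shows the edge in coordinate $s$ if $\xi_p(s)=1$, and the endpoint if $\xi_p(s)=0$. The \textit{answer} $z_p(\omega,a)$ is the restriction of $a$ to what this question shows. A question has at most $q$ possible answers, which we number by distinct elements of $\{1,\dots,q\}$. A \textit{strategy} assigns an answer to every question of every prover.

\begin{lemma}\label{lem:provers}
\leavevmode
\begin{enumerate}
\item If $H$ is $3$-colorable, there are strategies $\sigma_0,\dots,\sigma_{q-1}$ such that, for every pair $(\omega,a)$, one of them answers $y_p(\omega)$ with $z_p(\omega,a)$ for all $p$.
\item Suppose that $H$ is far, and give each question of each prover a list of at most $R$ answers. The fraction of pairs $(\omega,a)$ for which $z_p(\omega,a)$ is on the list of $y_p(\omega)$ for at least $m$ provers is at most $\theta(R)/q$, where
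\[
\theta(R)=2^d d^2R^{m+2}\,2^{-\gamma u/8}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:provers}.
\end{proof}

Covering all accepted responses by a few strategies is an idea of Feige and Kilian~\cite{fk}, and obtaining the strategies by permuting colors is as in~\cite{fhks,ckn}. What our argument needs from part 2 is that the bound is much smaller than $1/q$.

\subsection{The Pipeline}

Choose an integer $r\ge2$ and set $d=mr$. Let $u\ge\phi$ be a multiple of $2^d$, and take a $(q,\ell,W,B)$-filter with $q=6^u$. Define
\[
L=dq,\qquad \Gamma=2^{\phi+2},\qquad S=\ell+\Gamma(6u+1).
\]
The network has stages $j=0,\dots,L-1$. Stage $j$ belongs to prover $j\bmod d$, and contains a separate copy $F_{j,y}$ of the filter for each question $y$ of that prover.

Two copies in consecutive stages are \textit{neighbors} if their questions arise from a common challenge. A question arises from at most $5^u$ challenges, so a copy has at most $5^u\le2^{3u}$ neighbors on each side. For $j<L-1$, attach a complete binary out-tree of depth $3u$ to every exit in stage $j$, and a complete binary in-tree of depth $3u$ to every entry in stage $j+1$. For each pair of neighbors, add a link from a leaf of the out-tree to a leaf of the in-tree, using no leaf twice. We call all links outside the filters \textit{connectors}. Neighbors are then joined by a path of $6u+1$ connectors.

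There is one flow of rate $1$ for each pair $(\omega,a)$. In stage $j$, with $p=j\bmod d$, its route crosses the copy $F_{j,y_p(\omega)}$ along the path numbered $z_p(\omega,a)$. Between stages it follows the connectors. Every route has
\begin{equation}\label{eq:D}
D=L\ell+(L-1)(6u+1)
\end{equation}
hops. The network is layered, so it is bipartite and the routes are shortest paths. Its degree is at most $\Delta$ whenever $\Delta\ge3$ bounds the degree of the filter. We give every link capacity $(\Delta+2)(L+q)S|\mathcal F|$. The instance is then lightly loaded and has room for slices of width $(L+q)S$.

\subsection{Delay Analysis}

\begin{lemma}\label{lem:yes}
If $H$ is $3$-colorable, some cyclic policy that is valid under $\phi$-hop interference delivers every packet within $(L+q)S\le(1+1/r)LS$ slots.
\end{lemma}

\begin{proof}
We first split the connectors into $\Gamma$ activation sets. Replace each filter by a single link from its entry to its exit. This does not increase the distance between any two connectors, and the resulting graph has degree at most three. A connector therefore conflicts with at most $4+8+\dots+2^{\phi+1}<\Gamma$ others, and greedy coloring gives the partition.

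Divide time into epochs of $S$ slots, and take the strategies of Lemma~\ref{lem:provers}. In epoch $n$, stage $j$ uses the strategy with index $(n-j)\bmod q$. During the first $\ell$ slots of the epoch, each copy $F_{j,y}$ activates the links of the path that this strategy assigns to $y$, in order and one per slot. During the remaining slots, we cycle $6u+1$ times through the $\Gamma$ sets of connectors.

Distinct filter copies are at distance at least $3u\ge\phi$, and filter links are never active together with connectors. The schedule is therefore valid, and it has period $qS$.

Consider a flow $(\omega,a)$ and a strategy $\sigma_b$ that agrees with it at all provers. For any slot $t$, some epoch $n\equiv b\pmod q$ begins in $[t,t+qS)$. In epoch $n+j$, stage $j$ uses $\sigma_b$. The flow's path through that stage, followed by its connectors to the next stage, is open during this epoch. The whole route is thus open during $[t,t+(L+q)S)$, and Lemma~\ref{lem:open} applies with slices of width $(L+q)S$. Finally, $q=L/d\le L/r$.
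\end{proof}

\begin{lemma}\label{lem:no}
Suppose that $H$ is far, and let $Z=(1-1/r)^2LW$. For every sequence of matchings and every slot $t$, the fraction of flows whose routes are open during $[t,t+Z)$ is at most $r\,\theta(2dWB)$.
\end{lemma}

\begin{proof}
By shifting time, assume $t=0$. Call a flow \textit{fast} if its route is open during $[0,Z)$, and for each fast flow fix slots that witness this.

Group the stages into $q$ \textit{rounds} of $d$ consecutive stages, so that each round has one stage per prover. For a fast flow, the \textit{span} of a stage is the interval from the slot in which it crosses its first filter link in that stage to the slot in which it crosses its last, inclusive. Define the span of a round in the same way. Different stages have disjoint spans, as do different rounds. Call a round \textit{short} for the flow if its span has at most $(d-m)W$ slots.

Every fast flow has more than $q/r$ short rounds. Otherwise, since $d-m=(1-1/r)d$, its other rounds would occupy at least
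\[
(1-1/r)\,q\,\big((d-m)W+1\big)\ge Z+1
\]
slots, which is more than $[0,Z)$ contains. Moreover, in a short round at least $m$ stages have spans of at most $W$ slots, since otherwise more than $d-m$ stages would each occupy more than $W$ slots.

Now divide $[0,LW)$ into $q$ \textit{frames} of $dW$ slots. Fix a round $i$ and a frame $g\in\{0,\dots,q-1\}$. For each filter copy in round $i$, list the answers whose paths are open during some interval of $W$ slots that starts in
\[
J_g=\big[\,g\,dW,\ (g+2)\,dW\big).
\]
There are $2dW$ such intervals, so each list has at most $R=2dWB$ entries. This gives one list to each question of each prover. The lists depend on the schedule, $i$ and $g$, but not on any flow.

Say that a flow \textit{matches} $(i,g)$ if at least $m$ of its answers are on these lists. By Lemma~\ref{lem:provers}, at most a $\theta(R)/q$ fraction of the flows match $(i,g)$. There are $q^2$ pairs $(i,g)$, so the average flow matches at most $q\,\theta(R)$ of them.

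Suppose that round $i$ is short for a fast flow and that its span begins in frame $g$. The span has at most $dW$ slots, so it lies in $J_g$. At least $m$ of its stages have spans of at most $W$ slots, and hence the flow matches $(i,g)$. Every fast flow therefore matches more than $q/r$ pairs. By Markov's inequality, the fraction of fast flows is at most $r\,\theta(R)$.
\end{proof}

\subsection{Choice of Parameters}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take an integer $r\ge8/\varepsilon$, and write $\delta=1/r$. Use the filter of Lemma~\ref{lem:filter} with $k=9\Gamma ru$. Then $WB=O(u^3)$, while $m$ and $d$ do not depend on $u$, so $\theta(2dWB)\to0$ as $u\to\infty$. Fix a multiple $u\ge\phi$ of $2^d$ for which $r\,\theta(2dWB)\le\varepsilon$.

The filter now has constant size and can be found by exhaustive search. The hop count $D$ is a constant, and the network has $O(N^u)$ links and flows. The reduction therefore runs in polynomial time.

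Since $\Gamma(6u+1)\le\delta k\le\delta\ell$, we have $S\le(1+\delta)\ell$, and~\eqref{eq:D} gives $L\ell\le D\le(1+\delta)L\ell$. If $H$ is $3$-colorable, Lemma~\ref{lem:yes} bounds every delay by
\[
(1+\delta)^2L\ell\le(1+\varepsilon)D,
\]
which is case (a). If $H$ is far, Lemma~\ref{lem:no} applies with
\[
Z\ge\frac{(1-\delta)^2(1-4\delta)}{1+\delta}\cdot\frac{\Delta D}2\ge(1-7\delta)\frac{\Delta D}2,
\]
which gives case (b). The result follows from Fact~\ref{fact:pcp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:large}]
Take $r=2$, and use the star filter with $W=B=\lfloor2^{\zeta u}\rfloor$, where $\zeta=\gamma/(32(m+2))$. Then $S=O(u)$ and $\theta(2dWB)=O(2^{-\gamma u/16})$. If $H$ is $3$-colorable, the optimal delay is at most $3LS/2$. If $H$ is far and $u$ is large, Lemmas~\ref{lem:open} and~\ref{lem:no} show that it exceeds $LW/4$. The ratio is $W/(6S)=2^{\Omega(u)}$.

The instance is built in time $N^{O(u)}$, so its size satisfies $\log n=O(u\log N)$. Let $u$ be the smallest multiple of $2^d$ that is at least $(\log N)^{2/\beta}$. Then
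\[
(\log n)^{1-\beta}=O\big(u^{1-\beta}\log N\big)=O\big(u^{1-\beta/2}\big)=o(u).
\]
For large $N$, the ratio thus exceeds $2^{(\log n)^{1-\beta}}$. An algorithm with this approximation factor would solve the problem in Fact~\ref{fact:pcp} in time $N^{O(u)}$, which is quasi-polynomial.
\end{proof}

\subsection{Discussion}

Applied to a round robin, the inter-scheduling bound of~\cite{jm24} guarantees a delay of $\chi|T^{(i)}|$. Corollary~\ref{cor:threshold} shows that, in its setting, the resulting approximation factor is within a factor of two of the best possible. The obstacle is computational. In case (a) a nearly ideal schedule exists, and its period is a constant, but no efficient algorithm can find it unless $\mathrm P=\mathrm{NP}$.

The construction also explains why constant-factor results for packet routing~\cite{lmr} do not carry over. There, packets that share a link must use different slots. Here, one activation serves every slice on the link, so the algorithm must decide which flows should travel together. That decision encodes the coloring.

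Our results have several limits. The constant $D$ is very large, the routes are prescribed, and the networks are not geometric. We do not claim that $\Delta/2$ is the exact threshold for $\phi\ge2$. When every flow must meet its relaxed deadline, a factor of two remains between the bounds of Corollary~\ref{cor:threshold}.

\section{Conclusion}

We determined how much of the benefit of scheduling order can be obtained efficiently on fixed routes. Even when all flows can travel at nearly one hop per slot, it is NP-hard to give a fixed fraction of them a factor better than $\Delta/2$. For lightly loaded bipartite networks with multi-hop routes and primary interference, a round robin or its reverse attains this factor for half of the flows and for the sum of delays. Stronger guarantees must therefore draw on further structure. Short routes, geometric topologies, and the exact constant for meeting every deadline are natural next questions.

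\appendix

\subsection{Proof of Theorem~\ref{th:frames}}\label{app:frames}

Discard links that carry no flow, and let $x_e=\sum_{i:e\in T^{(i)}}\lambda_i/c_e$. A supporting policy activates $e$ in at least an $x_e$ fraction of slots in the long run, so the values $x_e$ at any node sum to at most one. The multigraph with $\lceil\kappa\Delta x_e\rceil$ copies of each link then has degree at most $(\kappa+1)\Delta$. Color its edges with $K=\lfloor3(\kappa+1)\Delta/2\rfloor$ colors, or with $K=(\kappa+1)\Delta$ colors if $G$ is bipartite. Activate the colors in rotation, and call each rotation a cycle.

Set $w_{i,e}=\lambda_i/x_e$. These widths sum to $c_e$ on each link, and each slice of $f_i$ can serve at least $\kappa\Delta\lambda_i$ units per cycle. At any rate up to $\kappa\Delta\lambda_i/K$, this covers one cycle of arrivals.

We claim that traffic arriving in cycle $n$ has crossed the $j$-th link of its route by the end of cycle $n+j$, and use induction on $n+j$. When cycle $n+j$ begins, all of this traffic has reached the link and all earlier traffic has crossed it. Whatever remains is at the head of the queue and is served during the cycle. Since $\tau_i\ge|T^{(i)}|$, the delay is at most $K(|T^{(i)}|+1)\le2K\tau_i$, which proves the theorem.

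\subsection{Proof of Lemma~\ref{lem:filter}}\label{app:filter}

Set $\delta=1/r$, $h=2r^3$ and $U=(1-\delta)h\Delta/2$, and note that $U$ is an integer. A \textit{diamond} consists of a complete $(\Delta-1)$-ary out-tree and a complete $(\Delta-1)$-ary in-tree, both of depth $h$, with their leaves identified one to one. Each leaf determines a path of $2h$ links between the two roots.

Chain $k$ diamonds by single links, and add an entry link and an exit link. This network is layered, has degree at most $\Delta$, and has depth $\ell=k(2h+1)+1$, so $k\le\ell\le2kh(1+\delta)$. Define the integer
\[
W=(1-2\delta)k\cdot2U=(1-2\delta)(1-\delta)kh\Delta.
\]
Then $W\ge(1-4\delta)\Delta\ell/2$. We choose the paths at random, as in the random coding argument for list decoding~\cite{elias}.

\textit{One tree.} Fix a sequence of matchings and a slot $t$. For a node $v$ of an out-tree, let $t(v)$ be the earliest slot in which a packet that is available at the root in slot $t$ can be available at $v$. This may be infinite. Rank the children of $v$ from $1$ to $\Delta-1$ in increasing order of $t(\cdot)$, breaking ties arbitrarily. At most one link at $v$ is active per slot, so the child $v'$ of rank $\nu$ has $t(v')\ge t(v)+\nu$.

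Leaves correspond one to one with rank sequences in $\{1,\dots,\Delta-1\}^h$. For a uniformly random leaf, the ranks are therefore independent and uniform. Their sum has mean $h\Delta/2$ and variance at most $h\Delta^2/12$. The path to the leaf is open during $[t,t+U)$ only if this sum is at most $U$. By Chebyshev's inequality, the probability of this is at most
\[
\frac{h\Delta^2/12}{(\delta h\Delta/2)^2}=\frac1{3\delta^2h}=\frac\delta6.
\]
Reversing both time and the links gives the same bound for the path from a random leaf to the root of an in-tree, during any fixed interval of $U$ slots.

\textit{One diamond.} If a path through a diamond is open during $[t,t+2U)$, then either its first half is open during $[t,t+U)$ or its second half is open during $[t+U,t+2U)$. For a uniformly random leaf, this has probability at most $\delta/3\le\delta$.

\textit{One path.} Fix a sequence of $W$ matchings, followed by idle slots. Choose a path through the chain by picking independent uniform leaves $X_1,\dots,X_k$. Start a packet at the entry in the first slot, and let it cross each link at the first opportunity. The path is open during the $W$ slots exactly when this packet reaches the exit.

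Let $t_s$ be the first slot in which the packet is available at the first root of diamond $s$. Call this diamond \textit{easy} if $t_s<\infty$ and the path through $X_s$ is open during $[t_s,t_s+2U)$. The value of $t_s$ depends only on $X_1,\dots,X_{s-1}$. Conditioned on these leaves, diamond $s$ is therefore easy with probability at most $\delta$. Hence the number of easy diamonds is stochastically dominated by a binomial variable with parameters $k$ and $\delta$.

The packet spends more than $2U$ slots in each diamond that it crosses and that is not easy. If it reaches the exit, then by the choice of $W$ at least $2\delta k$ diamonds are easy. By the Chernoff bound, the path is open with probability at most $e^{-\delta k/3}\le e^{-3u}$.

\textit{All schedules.} Choose $q=6^u$ paths independently in this way. For a fixed sequence of $W$ matchings, the probability that at least $B$ of them are open is at most
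\[
\binom qB e^{-3uB}\le\big(6^ue^{-3u}\big)^B\le2^{-B}.
\]
If the chain has $A$ links, there are at most $2^{AW}$ sequences of $W$ matchings. Set $B=AW+1$. By a union bound, with probability at least $1/2$ no sequence opens $B$ of the paths, so the required filter exists. Both $A$ and $W$ are $O(k)$ for fixed $\Delta$ and $r$, and thus $WB=O(k^3)$.

\subsection{Proof of Lemma~\ref{lem:provers}}\label{app:provers}

For part 1, let $C$ be a proper $3$-coloring of $H$. For each $u$-tuple $(\psi_1,\dots,\psi_u)$ of permutations of the colors, define a strategy that answers coordinate $s$ of every question according to $\psi_s\circ C$. There are $6^u=q$ such strategies. On any edge, the six permutations of $C$ produce all six assignments of distinct colors to its endpoints. For any $(\omega,a)$, we can therefore choose each $\psi_s$ to reproduce coordinate $s$ of $a$.

For part 2, call $(\omega,a)$ \textit{listed} if its answers are on the lists of at least $m$ provers. We bound the number of listed responses to one challenge, and then the probability that a challenge has any.

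Fix $\omega$. There are at most $2^dR^m$ ways to select $m$ provers and one answer from each of their lists. These answers determine $a$ in every coordinate where one of the selected provers sees the edge. Exactly $u/2^m$ coordinates remain. In each of them the color of one endpoint is determined, leaving two choices for the other. Thus $\omega$ has at most
\begin{equation}\label{eq:count}
2^dR^m2^{u/2^m}\le2^dR^m2^{\gamma u/8}
\end{equation}
listed responses.

Next, fix two provers $p\ne p'$ and draw $\omega$ uniformly. Let $\mathcal E_{p,p'}$ be the event that the lists of $y_p(\omega)$ and $y_{p'}(\omega)$ contain answers that are restrictions of a common response. For every question, independently select a uniformly random answer from its list, or an arbitrary answer if the list is empty. The answers selected for $y_p(\omega)$ and $y_{p'}(\omega)$ are restrictions of a common response with probability at least $\Pr(\mathcal E_{p,p'})/R^2$.

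In exactly $u/4$ coordinates, $p$ sees the edge and $p'$ sees the endpoint. Condition on the selected answers and on the flags in all other coordinates. The two provers then follow a deterministic strategy in the $(u/4)$-fold edge--vertex game, and they win whenever their answers are restrictions of a common response. Since $H$ is far,
\[
\Pr(\mathcal E_{p,p'})\le R^2\,2^{-\gamma u/4}.
\]

Because $m\ge2$, a challenge with a listed response lies in one of these events. At most a $d^2R^22^{-\gamma u/4}$ fraction of the challenges therefore have one. Multiplying by~\eqref{eq:count}, the average number of listed responses per challenge is at most $\theta(R)$. Every challenge has $q$ responses, which proves the lemma.

\end{document}
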